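\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\title{An Elementary Approach to Competitive Equilibria of Multiple-Arrival Multiple-Deadline Differentiated Energy Services}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple-Arrival Multiple-Deadline (MAMD) energy services deliver constant power for a given duration within a given time window. Mo, Chen, Qiu, and Varaiya derived an efficient competitive equilibrium for a forward market in these services from the theory of set-valued integrals and Lagrange duality. We replace both tools by one elementary induction on dimension and one inequality. We assume that the supply is positive in every slot or, more generally, that undeliverable services have linearly bounded utility. An efficient equilibrium then exists if utilities are upper semicontinuous and the total consumer surplus is finite at positive prices. For arbitrary measurable utilities, one exists exactly when the social planner's problem has a solution. Examples show that the unrestricted existence statement is false.
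\end{abstract}

\section{Introduction}

Flexible loads help a power system follow variable renewable generation, and differentiated services give that flexibility a price. Nayyar et al.~\cite{nayyar} studied a market in which a continuum of consumers buy services differentiated by duration. Mo, Chen, Qiu, and Varaiya~\cite{mo} added multiple arrival times and deadlines. Their main result~\cite[Theorem~3]{mo}, together with the discussion following it, is that the resulting MAMD market has an efficient competitive equilibrium. No concavity of the utilities is required.

The proof in~\cite{mo}, which follows~\cite{nayyar}, is the simplest earlier one known to us. It invokes four theorems of Aumann~\cite{aumann}, resting on Lyapunov's convexity theorem and on measurable choice, to make the set of aggregate outcomes convex and closed. It then takes a social optimum, attaches Lagrange multipliers to it, and passes from the integral Lagrangian to individual consumers.

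In this note, the prices come first, as a minimizer of an explicit function. One induction then produces an allocation whose welfare reaches the minimum value, and this gives all the equilibrium conditions at once. The induction is proved in full, using only Fatou's lemma, monotone convergence, and basic properties of convex functions on~$\R^d$. It needs no convexity or closedness theorem for integrals, no measurable choice theorem, no multiplier theorem, and no lemma from~\cite{mo}.

Some hypotheses must be made explicit. The result is asserted in~\cite{mo} for all measurable utilities, and Section~4 shows that it fails in that generality. Throughout, we impose a condition~(S) on services that cannot be delivered; it is vacuous when every slot has positive supply. Under~(S), Theorem~\ref{main}(i) proves existence for upper semicontinuous utilities with finite total surplus at positive prices. Theorem~\ref{main}(ii) extends this to every measurable utility for which the planner's problem is solvable, a condition that any efficient equilibrium implies. Only this extension uses measurable choice.

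Several ideas are borrowed. The price formula is that of~\cite{nayyar,mo}. Finding prices by minimizing surplus plus revenue is standard; see, for instance,~\cite{ausubel}. The existence of a social optimum under a growth condition like ours goes back to Aumann and Perles~\cite{ap}; see also~\cite{bl,artstein74}. Lemma~\ref{select} is a closure statement of the kind found in the work of Aumann~\cite{aumann} and Olech~\cite{olech66,olech69}, and we do not claim the statement as new. Its proof shrinks a set until an inequality becomes tight and then drops a dimension. This device is close to Artstein's proof of Lyapunov's theorem~\cite{artstein90} and to Olech's lexicographic method. Our contribution is a short version of it that handles unbounded orders directly, and the resulting proof of the equilibrium theorem.

Section~2 recalls the services. Section~3 treats the planner's problem and then the equilibrium. Section~4 examines the hypotheses, and Section~5 concludes.

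\medskip\noindent\textsl{Notation.}
Vector inequalities are entrywise, $[a]^+=\max\{a,0\}$, and $\overline Y$ is the closure of~$Y$. A cone is a set closed under multiplication by positive scalars. Integrals are with respect to Lebesgue measure, over $[0,1]$ unless indicated.

\section{MAMD Differentiated Energy Services}

\subsection{Supply/Demand Model}

The horizon has $n$ slots, and slot~$j$ has supply $h_j\ge0$. The possible arrival times and deadlines are integers $0=n_0<n_1<\dots<n_\nu=n$. A service is an integer triple $s=(r,a,d)$ with $0\le a<d\le\nu$ and $1\le r\le n_d-n_a$. One unit of it provides unit power in some $r$ of the slots $n_a+1,\dots,n_d$. The finite set of services is denoted by~$\cS$.

\subsection{Supply/Demand Matching}

Let $\cK$ be the set of integer vectors $k=(k_1,\dots,k_\nu)$ with $0\le k_\kappa\le n_\kappa-n_{\kappa-1}$. Define the supply tails $b\in\R^{\cK}$ and the demand tails $c_s\in\R^{\cK}$ by
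\[
b_k=\sum_{\kappa=1}^{\nu}\ \sum_{j=n_{\kappa-1}+k_\kappa+1}^{n_\kappa}h_j,
\qquad
c_{s,k}=[r-k_{a+1}-\dots-k_d]^+ .
\]
The entries of $c_s$ are nonnegative integers, and $c_{s,0}=r\ge1$. A bundle $q=(q_s)_{s\in\cS}\ge0$ is \emph{feasible} if
\begin{equation}\label{feas}
\sum_{s\in\cS}q_sc_s\le b .
\end{equation}
This is the structure tensor constraint by which both the planner's and the supplier's problems are defined in~\cite{mo}. The supplier's version is written there with $\delta_j^{a,d}=\sum_{r\ge j}q_{(r,a,d)}$. It agrees with~\eqref{feas} because $\sum_{j>m}\delta_j^{a,d}=\sum_r[r-m]^+q_{(r,a,d)}$.

Call $s$ \emph{undeliverable} if $c_{s,k}>0=b_k$ for some~$k$, so that no feasible bundle contains a positive amount of it. If all $h_j>0$, then $b_k$ vanishes only at the largest index~$k$, where every $c_{s,k}$ vanishes too. In that case no service is undeliverable.

\section{A Forward Market Implementation}

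Each consumer $x\in[0,1]$ places an order $(l,s)$, consisting of a quantity $l\ge0$ and a service $s\in\cS$. It receives utility $U(x,l,s)\in\R$, where $U(x,0,s)=0$ and $U$ is jointly measurable (Lebesgue in $x$, Borel in~$l$). An \emph{allocation} is a measurable map $x\mapsto(l(x),s(x))$ with $l(x)$ and $U(x,l(x),s(x))$ integrable. Its \emph{welfare} is $\int U(x,l(x),s(x))\,dx$. Its bundle is given by $q_s=\int_{\{s(x)=s\}}l(x)\,dx$, and it is feasible if this bundle is.

A vector $\beta\ge0$ in $\R^{\cK}$ prices service $s$ at $\beta\cdot c_s$ per unit. Put
\[
V(x,\beta)=\sup_{l\ge0,\ s\in\cS}\bigl\{U(x,l,s)-l\,\beta\cdot c_s\bigr\}\ \ge0,
\qquad
\Phi(\beta)=\beta\cdot b+\int V(x,\beta)\,dx .
\]
We use two conditions.
\begin{itemize}
\item[(S)] There is $M\ge0$ such that $U(x,l,s)\le Ml$ for all $x$, all $l$, and all undeliverable~$s$.
\item[(A)] $U$ is upper semicontinuous in~$l$, and $V(\cdot,\beta)$ is integrable whenever all entries of $\beta$ are positive.
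\end{itemize}
The second half of (A) is only a growth condition, met for example by bounded utilities and by $\sqrt l$. Indeed, $V(\cdot,\beta)$ is always measurable. For $U$ continuous in $l$ one restricts the supremum to rational~$l$, and in general one uses the projection theorem quoted in Section~3.2.

\subsection{Social Welfare Maximization}

The planner seeks a feasible allocation of maximum welfare. The following lemma constructs it. The idea is to serve consumers from left to right until the remaining ones can only just meet the target in some direction~$y$. Those consumers must then all do their best in direction~$y$, which removes one dimension from the problem.

\begin{lem}\label{select}
Let $Y$ be a nonempty open convex cone in a finite-dimensional Euclidean space~$E$, let $z\in E$, and let $I=[t_0,1]$. For almost every $x\in I$, let $F(x)\subseteq E$ be nonempty and closed, and put $\sigma(x,v)=\sup_{f\in F(x)}v\cdot f$. Suppose that, for every $v\in Y$, the function $\sigma(\cdot,v)$ is integrable and
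\[
v\cdot z\le\int_I\sigma(x,v)\,dx .
\]
Then there is an integrable $f$ with $f(x)\in F(x)$ almost everywhere and $v\cdot z\le v\cdot\int_If$ for all $v\in Y$.
\end{lem}

\begin{proof}
We use induction on $\dim E$; dimension zero is trivial.

The function $\sigma(x,\cdot)$ is sublinear and lower semicontinuous. Outside a null set of~$x$, which we discard, it is finite on a countable dense subset of~$Y$, hence on~$Y$. For $v\in Y$, a coordinate vector~$e$, and small $\varepsilon>0$, the inequality $v\cdot f\ge\gamma$ gives $\pm\varepsilon\,e\cdot f\le\sigma(x,v\pm\varepsilon e)-\gamma<\infty$ on $F(x)$. Thus
\begin{equation}\label{compact}
\{f\in F(x): v\cdot f\ge\gamma\}\ \text{ is compact for all } v\in Y,\ \gamma\in\R ,
\end{equation}
and the supremum $\sigma(x,v)$ is attained. For $y\in\overline Y$ and $v\in Y$, we have $y+\varepsilon v\in Y$. Lower semicontinuity and sublinearity give $\sigma(x,y+\varepsilon v)\to\sigma(x,y)$ as $\varepsilon\downarrow0$, so $\sigma(\cdot,y)$ is measurable.

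\emph{Step 1: a provisional choice.} The finite convex function $v\mapsto\int_I\sigma(x,v)\,dx$ is differentiable at some $v_0\in Y$~\cite[Theorem~25.5]{rock}. Let $g(x)$ be any maximizer of $v_0\cdot f$ over~$F(x)$. Each coordinate of $g(x)$ lies between the corresponding left and right partial derivatives of $\sigma(x,\cdot)$ at~$v_0$. By monotone convergence, these two derivatives have the same finite integral, so they agree almost everywhere. Hence $g$ is measurable and integrable.

\emph{Step 2: stop when an inequality becomes tight.} For $t\in I$ and $v\in\overline Y$, the slack left after using $g$ up to $t$ is
\[
D(t,v)=v\cdot\Bigl(\int_Ig-z\Bigr)+\int_t^1\bigl[\sigma(x,v)-v\cdot g(x)\bigr]dx .
\]
It is sublinear in $v$. It is jointly lower semicontinuous by Fatou's lemma, since the last integrand is nonnegative. For $v\in Y$, it is continuous in~$t$ and $D(t_0,v)\ge0$. So there is a largest $\tau\in I$ with $D(\tau,\cdot)\ge0$ on~$Y$. If $\tau=1$, take $f=g$.

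Otherwise, choose $t_i\downarrow\tau$ and unit vectors $v_i\in Y$ with $D(t_i,v_i)<0$. A cluster point $y\in\overline Y$ of the $v_i$ is a unit vector with $D(\tau,y)\le0$. For $v\in Y$, we have $0\le D(\tau,y+\varepsilon v)\le D(\tau,y)+\varepsilon D(\tau,v)$, so $D(\tau,y)=0$. With $J=[\tau,1]$ and $z'=z-\int_{t_0}^{\tau}g$, it follows that $\sigma(\cdot,y)$ is integrable on~$J$ and
\begin{equation}\label{tight}
y\cdot z'=\int_J\sigma(x,y)\,dx,
\qquad
v\cdot z'\le\int_J\frac{\sigma(x,y+\varepsilon v)-\sigma(x,y)}{\varepsilon}\,dx\quad(v\in Y,\ \varepsilon>0).
\end{equation}

\emph{Step 3: keep only the maximizers of~$y$.} Let $F'(x)=\{f\in F(x):y\cdot f=\sigma(x,y)\}$, and fix $v\in Y$. The quotient in~\eqref{tight} is at most $\sigma(x,v)$, and it decreases to a limit $\rho(x,v)$ as $\varepsilon\downarrow0$. By monotone convergence, $\rho(\cdot,v)$ is integrable on $J$ and $v\cdot z'\le\int_J\rho(x,v)\,dx$. We claim that
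\begin{equation}\label{face}
\max_{f\in F'(x)}v\cdot f=\rho(x,v)\quad\text{for almost every }x\in J .
\end{equation}
If $f\in F'(x)$, then $v\cdot f$ is at most each quotient, hence at most $\rho(x,v)$. Conversely, let $f_\varepsilon$ maximize $(y+\varepsilon v)\cdot f$ over $F(x)$. Then
\[
y\cdot f_\varepsilon+\varepsilon\,v\cdot f_\varepsilon\ \ge\ \sigma(x,y)+\varepsilon\rho(x,v).
\]
Since $y\cdot f_\varepsilon\le\sigma(x,y)$, this gives $v\cdot f_\varepsilon\ge\rho(x,v)$. Since $v\cdot f_\varepsilon\le\sigma(x,v)$, it also gives $y\cdot f_\varepsilon\to\sigma(x,y)$. By~\eqref{compact}, the $f_\varepsilon$ have a cluster point as $\varepsilon\downarrow0$. It lies in $F'(x)$ and proves~\eqref{face}.

\emph{Step 4: drop a dimension.} Let $P$ be the orthogonal projection onto $y^\perp$. Then $PY$ is an open convex cone in~$y^\perp$, and $PF'(x)=F'(x)-\sigma(x,y)y$ is nonempty and closed. The maximum of $Pv\cdot f$ over $PF'(x)$ is $\rho(x,v)-(v\cdot y)\sigma(x,y)$, whose integral over $J$ is at least $v\cdot z'-(v\cdot y)(y\cdot z')=Pv\cdot Pz'$. So the induction hypothesis applies to $PY$, $Pz'$, $J$, and $PF'$, and gives a selection~$\tilde f$.

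Put $f=\tilde f+\sigma(\cdot,y)y$ on $J$ and $f=g$ on $[t_0,\tau)$. This is an integrable selection of~$F$. By the equality in~\eqref{tight}, $\int_If-z=\int_J\tilde f-Pz'$. This vector lies in $y^\perp$ and has nonnegative product with every $Pv$, hence with every $v\in Y$.
\end{proof}

Let $\Lambda=\{\beta\ge0:\beta_k=M\text{ whenever }b_k=0\}$, with $M$ from~(S). The sets $\{\beta\in\Lambda:\beta\cdot b\le\gamma\}$ are compact.

\begin{thm}\label{planner}
Under \textup{(S)} and \textup{(A)}, there exist $\alpha\in\Lambda$ and a feasible allocation whose welfare is at least $\Phi(\alpha)$.
\end{thm}

\begin{proof}
Given $\beta\ge0$, reset $\beta_k$ to $M$ wherever $b_k=0$. Undeliverable services then cost at least $M$ and yield no positive surplus, while the other prices and $\beta\cdot b$ are unchanged. So $\Phi$ does not increase. Moreover, $\Phi$ is lower semicontinuous by Fatou's lemma, finite somewhere by~(A), and at least $\beta\cdot b$. Hence it attains its minimum over all $\beta\ge0$ at some $\alpha\in\Lambda$.

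Apply Lemma~\ref{select} on $[0,1]$, with $Y$ the open positive orthant of $\R^{\cK}\times\R$ and
\[
z=(-b,\Phi(\alpha)),\qquad
F(x)=\{(-lc_s,u): s\in\cS,\ l\ge0,\ u\le U(x,l,s)\}.
\]
The set $F(x)$ is closed because $U$ is upper semicontinuous, $c_s\ne0$, and $\cS$ is finite. Every $v\in Y$ is a positive multiple of some $(\beta,1)$, and $\sigma(x,(\beta,1))=V(x,\beta)$. The hypothesis of the lemma therefore reads $\Phi(\alpha)\le\Phi(\beta)$, which holds. We obtain an integrable selection $(-w(x),u(x))$ with $\int w\le b$ and $\int u\ge\Phi(\alpha)$.

Let $s(x)$ be the first service $s=(r,a,d)$, in a fixed ordering, such that $l=w_0(x)/r$ satisfies $w(x)=lc_s$ and $u(x)\le U(x,l,s)$. Let $l(x)$ be this quantity. These maps are measurable and $l$ is integrable. The utility is integrable too, since it lies between $u(x)$ and $V(x,\beta)+\beta\cdot w(x)$ for any positive~$\beta$. This allocation is feasible, and its welfare is at least $\int u\ge\Phi(\alpha)$.
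\end{proof}

\subsection{Competitive Equilibrium}

As in~\cite{mo}, prices $(\pi_s)_{s\in\cS}$, an allocation, and a bundle $\bar q$ form a \emph{competitive equilibrium} if three conditions hold.
\begin{enumerate}
\item[1)] The order of almost every consumer $x$ maximizes $U(x,l,s)-l\pi_s$.
\item[2)] The bundle $\bar q$ maximizes the revenue $\pi\cdot q$ among feasible bundles.
\item[3)] The bundle of the allocation equals $\bar q$.
\end{enumerate}
The equilibrium is \emph{efficient} if its allocation solves the planner's problem. In~1), any exceptional consumer who has a best order can be given it without changing the integrals. Section~4 shows that the words ``almost every'' cannot be removed altogether.

\begin{thm}\label{main}
Assume \textup{(S)}, which is automatic if all $h_j>0$.
\begin{enumerate}
\item[(i)] If \textup{(A)} holds, an efficient competitive equilibrium exists.
\item[(ii)] For any measurable $U$, an efficient competitive equilibrium exists if and only if the planner's problem has a solution.
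\end{enumerate}
In both cases the prices can be taken, for some $\alpha\ge0$, to be
\begin{equation}\label{price}
\pi_{(r,a,d)}=\alpha\cdot c_{(r,a,d)}=\sum_{k\in\cK}\alpha_k\,[r-k_{a+1}-\dots-k_d]^+ .
\end{equation}
\end{thm}

\begin{proof}[Proof of (i)]
Take $\alpha$ and the allocation from Theorem~\ref{planner}, let $\bar q$ be its bundle, and define $\pi$ by~\eqref{price}. By~\eqref{feas}, every feasible bundle satisfies $\pi\cdot q\le\alpha\cdot b$. Hence every feasible allocation satisfies
\begin{equation}\label{chain}
\int U\,dx=\int\bigl(U-l(x)\pi_{s(x)}\bigr)dx+\pi\cdot q\ \le\ \int V(x,\alpha)\,dx+\alpha\cdot b=\Phi(\alpha),
\end{equation}
where $U$ is evaluated along the allocation and $q$ is its bundle. The chosen allocation has welfare at least $\Phi(\alpha)$. It is therefore socially optimal, and both estimates in~\eqref{chain} are equalities for it. The first equality says that almost every consumer attains $V(x,\alpha)$, which is~1). The second says that $\pi\cdot\bar q=\alpha\cdot b$, which gives~2). Condition~3) is the definition of~$\bar q$.
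\end{proof}

The extension to irregular utilities follows by compactness. It uses the projection and measurable choice theorems~\cite[Theorems~III.22 and~III.23]{cv}: if $B\subseteq[0,1]\times\R^m$ is measurable for the product of the Lebesgue and Borel $\sigma$-fields, then its projection to $[0,1]$ is Lebesgue measurable and carries a measurable function whose graph lies in~$B$.

\begin{proof}[Proof of (ii)]
Necessity is the definition of efficiency. Conversely, let $\bar o$ be an optimal allocation, with welfare~$W$. For any allocation $o=(l,s)$, feasible or not, put
\[
L(o,\alpha)=\alpha\cdot b+\int\bigl(U(x,o(x))-l(x)\,\alpha\cdot c_{s(x)}\bigr)dx .
\]
Given allocations $o_1,\dots,o_N$, let $\tilde U(x,\cdot)$ equal $[U(x,\cdot)]^+$ at the orders $o_1(x),\dots,o_N(x)$ and zero elsewhere. Then $\tilde U$ satisfies (A), and (S) with the same~$M$. No feasible allocation has $\tilde U$-welfare above~$W$, because cancelling its orders with $\tilde U=0$ turns that welfare into $U$-welfare. Theorem~\ref{planner} thus gives $\alpha\in\Lambda$ with $\tilde\Phi(\alpha)\le W$, where $\tilde\Phi$ is formed from~$\tilde U$. In particular, $\alpha\cdot b\le W$ and $L(o_i,\alpha)\le W$ for all~$i$. So the compact sets $\{\alpha\in\Lambda:\alpha\cdot b\le W,\ L(o,\alpha)\le W\}$ have the finite intersection property, and a single $\alpha$ satisfies
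\begin{equation}\label{mult}
L(o,\alpha)\le W\le L(\bar o,\alpha)\quad\text{for every allocation }o .
\end{equation}
The second inequality holds because $\bar o$ is feasible.

Suppose that a set of consumers of positive measure had orders strictly better than $\bar o(x)$ at the prices~\eqref{price}. Choose such orders measurably, and switch to them on a subset of positive measure where their quantities and utilities are bounded. This raises~$L$, contradicting~\eqref{mult}. Hence $\Phi(\alpha)=L(\bar o,\alpha)=W$, and the proof of~(i) applies to $\alpha$ and~$\bar o$.
\end{proof}

The proof in~\cite{mo} starts from a social optimum and Lagrange multipliers for it, which is exactly~\eqref{mult}. The last paragraph above uses neither (S) nor~(A), so it also covers every case in which those two objects exist. Formula~\eqref{price} retains the economic content noted in~\cite{mo}: a longer duration or a narrower window never makes a service cheaper.

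\section{Illustrative Examples}

Let $n=\nu=1$. There is one service, with price~$\pi$, and feasibility means $0\le q\le h_1$. At any positive price the supplier sells exactly~$h_1$. The first three markets below have measurable utilities and no competitive equilibrium. Each violates just one of the requirements of Theorem~\ref{main}(i).

\emph{Semicontinuity.} Let $h_1=1$, with $U=l$ for $l<1$ and $U=0$ for $l\ge1$. If $\pi<1$, no consumer has a best order. If $\pi\ge1$, every best order has $l<1$, so total demand is less than~$1$.

\emph{Growth.} Let $h_1=1$ and $U=xl$, an example familiar from the problem of Aumann and Perles~\cite{ap}. If $\pi<1$, consumers with $x>\pi$ have no best order. If $\pi\ge1$, total demand is zero.

\emph{Condition} (S). Let $h_1=0$ and $U=\sqrt l$. If $\pi\le0$, there is no best order. If $\pi>0$, total demand is $1/(4\pi^2)>0$.

\emph{Null sets.} Let $h_1=1$, with $U=\sqrt l$ for $x=0$ and $U=0$ for $x>0$. Both (S) and (A) hold. Total demand vanishes at positive prices, so an equilibrium has $\pi\le0$, and then consumer~$0$ has no best order. Thus condition~1) can be guaranteed only almost everywhere.

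\section{Conclusions and Future Work}

Under (S) and (A), the equilibrium theorem for MAMD services follows from minimizing~$\Phi$, one induction on dimension, and the inequality~\eqref{chain}. Under (S) alone, solvability of the planner's problem is necessary and sufficient for an efficient equilibrium. The induction divides the consumers into finitely many intervals, each served by a price rule with successive tie-breakers. Whether this structure yields an efficient method for computing equilibria remains to be studied.

\end{document}
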